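# The Price of Page's Modification: Distribution-Free Bounds for the Size of CUSUM Monitoring Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Page's cumulative sum (CUSUM) detector dominates the ordinary one on every path. Yet in monitoring problems with a training sample the two have almost the same asymptotic critical values. We ask by how much Page's modification can raise the probability of a false alarm when no Gaussian approximation is available. For the linear open-end boundary and i.i.d. monitoring data we show that the factor is at most $2+\sqrt3$, whatever the training length, the estimator and the error distribution. No factor below 3 holds in this generality. The main step is an inequality, with the best possible constant, between the line-crossing probabilities of a random walk and of its reflection at the minimum. It needs only a first moment. We also obtain distribution-free factors for the usual curved boundaries and for sign-symmetric time series. The random walk inequality is finally applied to ruin under a linear dividend barrier.

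## 1. Introduction

A regression model that has been fitted to a stable training sample is often checked against new observations as they arrive. Chu, Stinchcombe and White (1996) and Horváth, Hušková, Kokoszka and Steinebach (2004) do this by comparing a CUSUM of residuals with a growing boundary. Fremdt (2015), following Page (1954), keeps the boundary but measures the CUSUM from its running minimum or maximum. This speeds up the reaction to late changes, see Fremdt (2014).

The modification appears to cost almost nothing. For the linear boundary, Fremdt (2015) reports a two-sided asymptotic 5% critical value of 2.2599, against 2.2414 for the ordinary CUSUM. These numbers, however, describe a Wiener process. The same paper applies the construction to squared residuals, which are strongly skewed, and its simulations show that their Gaussian approximation can be poor. This raises the question studied here:

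*If a boundary gives few false alarms for the ordinary CUSUM, must the same boundary give few false alarms for Page's CUSUM, in finite samples and for every distribution?*

Page's detector has since been carried over to other models by Aue, Dienes, Fremdt and Steinebach (2015), Kirch and Weber (2018) and Horváth and Trapani (2023). For a related detector see Gösmann, Kley and Dette (2021), and for a review Aue and Kirch (2024). In these works the size of each procedure is derived from a limit theorem of its own.

The closest results come from random walk theory. Hansen (2006) treats light-tailed walks reflected at a general barrier. His theorems give the limit of the ratio of the two crossing probabilities as the intercept of the boundary tends to infinity, and a bound for this limit that depends on the distribution. Gerber (1981) gave an exponential bound for the compound Poisson version of the problem and a formula for exponential jumps. Doney and Maller (2007) determine when a reflected walk crosses every multiple of a given power function. Maximal inequalities for asymmetric i.i.d. summands, such as that of Montgomery-Smith (1993), change the level by a constant factor, and this can change a small probability by orders of magnitude. We know of no earlier comparison that keeps the boundary fixed and is uniform over all distributions.

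Section 2 describes the setting, and Section 3 states the results. Section 4 contains two counterexamples, which show the role of the assumptions, and the application to ruin probabilities. All proofs are collected in Section 5.

## 2. Model description and assumptions

Let
$$y_i=\mathbf x_i^T\boldsymbol\beta_i+\varepsilon_i,\qquad i\ge1,$$
and let the first $m$ observations form the training sample. Since we are concerned with false alarms, the null hypothesis $\boldsymbol\beta_i=\boldsymbol\beta_0$ for all $i$ is in force throughout. The number $m$ is fixed.

Let $\mathcal F_m$ be a $\sigma$-field that contains the training data. Let $\widehat{\boldsymbol\beta}_m$ be any $\mathcal F_m$-measurable estimator, and put $\hat\varepsilon_i=y_i-\mathbf x_i^T\widehat{\boldsymbol\beta}_m$. The procedures add up real-valued *scores* $Z_1,Z_2,\dots$. The two choices in Fremdt (2015) are
$$Z_i=\hat\varepsilon_{m+i}\qquad\text{and}\qquad Z_i=\hat\varepsilon_{m+i}^{\,2}-\frac1m\sum_{\ell=1}^m\hat\varepsilon_\ell^{\,2}.\tag{1}$$

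Each of our theorems uses one of the following assumptions.

**(A.1)** Given $\mathcal F_m$, the scores are independent and identically distributed.

**(A.2)** There is an $\mathcal F_m$-measurable $\mu$ such that the conditional law of $(Z_i-\mu)_{i\ge1}$ given $\mathcal F_m$ is invariant under a change of sign in any one coordinate.

Both scores in (1) satisfy (A.1) if the pairs $(\mathbf x_i,\varepsilon_i)$, $i>m$, are i.i.d. and independent of $\mathcal F_m$. The errors may depend on the regressors, no moments are required, and the estimator need not be consistent.

Assumption (A.2) allows for serial dependence. Suppose that the errors and the centered nonconstant regressors are GARCH sequences driven by independent symmetric innovations, and that $\mathcal F_m$ is generated by the innovations up to time $m$. Then the residuals satisfy (A.2) with $\mu=(E\mathbf x_1)^T(\boldsymbol\beta_0-\widehat{\boldsymbol\beta}_m)$.

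Under either assumption, the estimation error gives the scores a conditional drift. This drift has to be allowed for in all that follows.

## 3. Sequential testing procedures and finite sample results

Put $S_0=0$ and $S_k=Z_1+\dots+Z_k$. The ordinary detectors are $\pm S_k$ and $|S_k|$. Their Page versions are
$$U_k^+=S_k-\min_{0\le i\le k}S_i,\qquad U_k^-=\max_{0\le i\le k}S_i-S_k,\qquad U_k=\max\{U_k^+,U_k^-\}.$$
An alarm is raised when the detector exceeds a boundary $h(k)$. The standard choice is
$$h(k)=c\,m^{1/2}\Big(1+\frac km\Big)\Big(\frac k{k+m}\Big)^\gamma,\qquad 0\le\gamma<\tfrac12.\tag{2}$$
Here $c>0$ may be any $\mathcal F_m$-measurable quantity, so it can contain a variance estimate or a bootstrap critical value. Closed-end monitoring with horizon $N$ corresponds to $h(k)=\infty$ for $k>N$.

The conditional probabilities of a false alarm are
$$\psi=P\big(|S_k|>h(k)\text{ for some }k\ge1\mid\mathcal F_m\big),\qquad \Psi=P\big(U_k>h(k)\text{ for some }k\ge1\mid\mathcal F_m\big).$$
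We define $\psi_\pm$ and $\Psi_\pm$ in the same way from $\pm S_k$ and $U_k^\pm$. The actual sizes of the two-sided procedures are
$$\alpha=E\psi,\qquad\alpha^{\rm Page}=E\Psi .$$
As $U_k\ge|S_k|$, Page's procedure never stops later than the ordinary one, and $\alpha\le\alpha^{\rm Page}$.

We begin with open-end monitoring and $\gamma=0$. Then $h(k)=a+bk$ with $a=c\sqrt m$ and $b=c/\sqrt m$.

**Theorem 1.** *Assume (A.1), and let $h(k)=a+bk$ for all $k\ge1$, where $a\ge0$ and $b>0$. Suppose that the conditional mean $\mu$ of $Z_1$ is finite and that $\mu<b$. Then $\psi_+<1$ and*
$$\Psi_+\le\psi_++\Big(1-\frac\mu b\Big)\frac{\psi_+}{1-\psi_+}.\tag{3}$$
*For each choice of $a$, $b$ and $\mu$, the constant $1-\mu/b$ is the smallest one for which (3) holds for all distributions with mean $\mu$.*

For centered scores and small $\psi_+$ the worst-case ratio is therefore 2. This is the constant in Lévy's inequality, but it is obtained here without symmetry. For example, $\psi_+=0.05$ and $\mu=0$ imply $\Psi_+<0.103$.

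To compare with Hansen (2006), suppose that the scores are light-tailed and that $Z_1-b$ is nonarithmetic, with $Ee^{\theta(Z_1-b)}=1$ for some $\theta>0$. His Theorems 2.1 and 2.3 give
$$\lim_{a\to\infty}\Psi_+/\psi_+\le(1-e^{-\theta b})^{-1}.$$
For standard normal scores $\theta b=2c^2/m$, so this bound grows linearly in $m$. Theorem 1 bounds the same limit by $2-\mu/b$, and it also applies at every finite $a$ and to heavy tails.

For the two-sided procedure no condition on the mean is needed.

**Theorem 2.** *Assume (A.1), and let $h(k)=a+bk$ for all $k\ge1$, where $a,b>0$. Then $\Psi\le\psi+2\psi/(1-\psi)$ whenever $\psi<1$, and*
$$\alpha^{\rm Page}\le(2+\sqrt3)\,\alpha .\tag{4}$$
*The constant in (4) cannot be replaced by a number smaller than 3.*

Thus any critical value that gives the ordinary CUSUM level $\alpha_0/3.74$ gives Page's CUSUM level $\alpha_0$. This holds even for squared residuals with infinite variance, where the Gaussian limit theory does not apply.

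The next result covers (2) for every $\gamma>0$, with an open or a closed end.

**Theorem 3.** *Assume (A.1). Let $h(k)\in(0,\infty]$ be $\mathcal F_m$-measurable, and let $h(k)/k^\gamma$ be nondecreasing for some fixed $\gamma\in(0,1]$. Then*
$$\Psi\le C_\gamma\,\psi\qquad\text{and}\qquad\alpha^{\rm Page}\le C_\gamma\,\alpha,\qquad\text{where }C_\gamma=16\big(\lceil1/\gamma\rceil+1\big)^2 .$$

This constant is too large for calibration at conventional levels. Its interest is that it does not depend on the distribution. In particular, the two detectors have exactly the same upper classes, without the loss of a factor $1+\epsilon$ in the boundary.

**Corollary 1.** *Let $Z_1,Z_2,\dots$ be i.i.d., and let $h$ be a positive sequence with $h(k)/k^\gamma$ nondecreasing for some $\gamma>0$. Then $|S_k|\le h(k)$ for all large $k$ almost surely if and only if $U_k\le h(k)$ for all large $k$ almost surely.*

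Under symmetry, a variant of Lévy's reflection argument gives a small constant for every boundary and permits dependence.

**Theorem 4.** *Assume (A.2), and let $h(k)\in(0,\infty]$ be any $\mathcal F_m$-measurable boundary. Then $\Psi\le3\psi$ and $\alpha^{\rm Page}\le3\alpha$.*

We do not know whether the denominator $1-\psi_+$ can be removed from (3), nor where in $[3,2+\sqrt3]$ the best constant in (4) lies. For a particular estimator, such as least squares, the best constant may be smaller than 3.

## 4. Counterexamples and an application to ruin probabilities

### 4.1. Two counterexamples

*Theorem 2 needs the open end.* Take $m=n^4$, $N=n^2$ and $h(k)=m+k$ for $k\le N$. Let $J=m+N+1$. Let the i.i.d. scores equal $J$ with probability $q=n/(J+n)\sim n^{-3}$, and $-n$ otherwise. They have mean zero.

Any score equal to $J$ before the horizon triggers Page's procedure, so
$$\Psi\ge1-(1-q)^N\sim n^{-1}.$$
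The ordinary CUSUM cannot reach the lower boundary, because $S_k\ge-n^3$. To reach the upper one it needs either a score $J$ among the first $n$ scores, or two such scores among the first $N$. Hence
$$\psi\le nq+(Nq)^2=O(n^{-2}),$$
and $\Psi/\psi\to\infty$ as $n\to\infty$.

For fixed $n$ these estimates persist for the boundary (2) with $c=\sqrt m$ and small $\gamma>0$. So the best constant in Theorem 3 must tend to infinity as $\gamma\downarrow0$.

*Short-range dependence is not enough.* Let $Z_i=\eta_i-\eta_{i-1}$, where the $\eta_i$ are i.i.d. and take the values $1,-1,0$ with probabilities $q,q,1-2q$. Take $h(k)=1+k/m$.

Since $S_k=\eta_k-\eta_0$, an ordinary alarm requires $\eta_0\ne0$, and so $\alpha\le2q$. Page's procedure stops whenever both $1$ and $-1$ occur among $\eta_1,\dots,\eta_{m-1}$. Thus $\alpha^{\rm Page}\to1$ as $m\to\infty$, however small $q>0$ is.

### 4.2. Application: linear dividend barriers

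Let the surplus of an insurer be an integrable Lévy process that starts at $a\ge0$ and has mean growth rate $r>0$. Denote its ruin probability by $\psi_0$. Now suppose that all surplus above the line $a+bt$, $b>0$, is paid out as dividends, and denote the resulting ruin probability by $\psi_b$. This model was studied by Gerber (1981) and, with Erlang interclaim times, by Albrecher, Hartinger and Thonhauser (2007). Their explicit solutions concern exponential claims.

Write the surplus without dividends as $a+bt-S_t$. The surplus with dividends is then $a+bt-(S_t-\inf_{s\le t}S_s)$, and $r=b-ES_1$. Apply Theorem 1 on the grid $2^{-n}\mathbb N$ and let $n\to\infty$. By right-continuity, the crossing events on the grids increase to the two ruin events. We obtain
$$\psi_0\le\psi_b\le\psi_0+\frac rb\cdot\frac{\psi_0}{1-\psi_0}$$
for every claim size distribution. The bound remains true if the barrier starts above $a$, because less is then paid out.

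## 5. Proofs

We argue conditionally on $\mathcal F_m$, so that $h$ and the law of the scores are fixed. The statements on $\alpha$ and $\alpha^{\rm Page}$ follow by taking expectations. We write $x\wedge y=\min\{x,y\}$.

### 5.1. Proof of Theorem 1

After a time reversal, $\psi_+$ is proportional to the mean time that one excursion of the walk spends above the boundary. Similarly, $\Psi_+$ is bounded in terms of the time that the running maximum of this excursion spends there. We compare the two times by means of the following classical identity (Kac, 1954).

**Lemma 1.** *Let $n$ real numbers with sum $s$ be arranged in uniformly random order, with partial sums $s_0=0,s_1,\dots,s_n$. Then*
$$E\Big(s_n-\max_{0\le j<n}s_j\Big)^+=E\Big(\min_{1\le j\le n}s_j\Big)^+=\frac{s^+}n .$$

**Proof:** The two expectations agree by reversal of the order, and they vanish if $s\le0$. For $s>0$, extend a given arrangement periodically in both directions and put $m_j=\sup_{i\le j}s_i$. For the cyclic shift that ends at $j$, the first random variable equals $m_j-m_{j-1}$. These differences add up to $s$ over one period. $\square$

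Put $r=b-\mu>0$ and $T_n=S_n-bn$, so that $T_n\to-\infty$ almost surely. Let
$$V=\sup_{n\ge0}T_n,\qquad p=P(V=0),\qquad\mathcal N=\{n\ge1:T_n>a\}.$$
Then $\psi_+=P(V>a)$. The first excursion of $T$ is described by
$$\zeta=\inf\{n\ge1:T_n\le0\},\qquad H=-T_\zeta,\qquad Y=\max_{0\le n<\zeta}T_n,\qquad M=\max_{0\le n<\zeta}S_n .$$
Note that $\zeta\notin\mathcal N$ and $M\le Y+b\zeta$. Further let
$$G=\#\{n\in\mathcal N:n<\zeta\},\qquad R=(M-a-b\zeta)^+ .$$
Finally, let $\Lambda$ be the Lebesgue measure of the union of the intervals
$$J_n=\big(a+b(n-1),\,S_n\big),\qquad n\in\mathcal N,\ n<\zeta .$$

**Lemma 2.** *We have $p>0$, the variables $\zeta$, $Y$, $H$ and $M$ are integrable, and*
$$p\,EH=r,\qquad p\,EG=\psi_+,\qquad\Psi_+\le\frac pb\,E\Lambda .$$

**Proof:** The two identities are standard consequences of duality, cf. Asmussen (2003, Chapter VIII). The first maximizer of $T$ equals $k$ if and only if $T_k>T_j$ for all $j<k$ and $T_k\ge T_j$ for all $j>k$. The second event has probability $p$ and is independent of $Z_1,\dots,Z_k$. Reversing these $k$ scores turns the first event into $\{\zeta>k\}$ and leaves $T_k$ unchanged.

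Summation over $k$ gives $p\,E\zeta=1$ and $p\,EG=\psi_+$. Wald's identity gives $EH=rE\zeta$. It also gives the integrability of $Y+H\le\sum_{n\le\zeta}|Z_n-b|$, and hence of $M$.

Now suppose that $S_k-S_i>a+bk$, that is, $T_k>a+S_i$, for some $i<k$. The inequality is preserved if $k$ is replaced by the first maximizer of $T$ on $[i,\infty)$. This maximizer is larger than $i$, since $T_i\le a+S_i$. For this $k$ we have $T_k>T_j$ for $i\le j<k$ and $T_k\ge T_j$ for $j>k$. The same reversal therefore yields
$$\Psi_+\le p\sum_{k\ge1}P\big(S_n>a+bk\text{ for some }n\le k\text{ with }n<\zeta\big).$$
If the $k$-th event in this sum occurs, then the corresponding $n$ lies in $\mathcal N$, and $J_n$ contains $(a+b(k-1),a+bk]$. These intervals are disjoint and have length $b$. So at most $\Lambda/b$ of the events occur. $\square$

For $n\ge1$ put
$$A_n=S_n-\max_{0\le j<n}S_j,\qquad B_n=T_n-\max_{0\le j<n}T_j,\qquad D_n=A_n^+-B_n^+ .$$
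Thus $A_n^+$ and $B_n^+$ are the increments of the running maxima of $S$ and $T$. We have $A_n\ge B_n+b$, and in particular $D_n\ge0$.

**Lemma 3.** *On every path,*
$$bG+R\le\Lambda\le(Y-a)^++\sum_{n\in\mathcal N,\,n<\zeta}D_n .$$

**Proof:** The union of the $J_n$ contains the $G$ intervals $(a+b(n-1),a+bn]$ with $n\in\mathcal N$, $n<\zeta$. If $R>0$, it also contains $(a+b\zeta,M)$, which is disjoint from them. This proves the first inequality.

For the second, note that the left endpoints of the $J_n$ increase. Also $S_j\le a+b(n-1)$ for every $j<n$ outside $\mathcal N$. Hence the part of $J_n$ that is not covered by earlier intervals has length $\big(A_n\wedge(w_n+b)\big)^+$, where $w_n=T_n-a>0$. Moreover,
$$\big(A_n\wedge(w_n+b)\big)^+\le(B_n\wedge w_n)^++D_n .$$
Indeed, the right-hand side equals $A_n^+$ if $B_n\le w_n$, and it equals $w_n+A_n-B_n\ge w_n+b$ otherwise.

Finally, $(B_n\wedge w_n)^+$ is the increment of $(\max_{j\le n}T_j-a)^+$. Over $n\in\mathcal N$, $n<\zeta$, these increments add up to $(Y-a)^+$. $\square$

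Lemma 1 shows that $D_n$ has conditional mean $b$ given $n\in\mathcal N$. It cannot be applied directly on $\{n<\zeta\}$, since this event depends on the order of the scores. We will instead apply it to the whole walk and to the walk restarted at $\zeta$, and then subtract.

For $n>\zeta$ define $A_n'$, $B_n'$ and $D_n'$ like $A_n$, $B_n$ and $D_n$, but with the maxima taken over $\zeta\le j<n$. Put $V'=\sup_{n\ge\zeta}T_n$.

**Lemma 4.** *Almost surely $\sum_{n>\zeta}|D_n'-D_n|\le2(Y+H)$, and*
$$\sum_{n\in\mathcal N,\,n>\zeta}(D_n'-D_n)\le R\,\mathbf 1\{V'>a\}-(Y\wedge V'-a)^+ .$$

**Proof:** Let $M_n'=\max_{\zeta\le j\le n}S_j$ and $Y_n'=\max_{\zeta\le j\le n}T_j$. For $n>\zeta$ we have
$$(A_n')^+-A_n^+=M_n'\wedge M-M_{n-1}'\wedge M,\qquad (B_n')^+-B_n^+=Y_n'\wedge Y-Y_{n-1}'\wedge Y .\tag{5}$$
Both sequences are nonnegative and telescoping. Their sums are at most $(M-S_\zeta)^+\le Y+H$ and $Y+H$, respectively. Since $D_n'-D_n$ is their difference, the first claim follows.

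If $V'\le a$, both sides of the second claim vanish. Otherwise let $\tau$ be the first element of $\mathcal N$ after $\zeta$, and put $u=Y_{\tau-1}'\le a$. We have $M_{\tau-1}'\ge u+b\zeta$ and $M-b\zeta\le Y\wedge a+R$. So the first sequence in (5), summed over $n\in\mathcal N$ with $n>\zeta$, is at most
$$(M-M_{\tau-1}')^+\le(M-b\zeta-u)^+\le(Y\wedge a-u)^++R .$$
From time $\tau$ on, $Y_n'$ increases only at times in $\mathcal N$. The corresponding sum of the second sequence in (5) therefore equals
$$Y\wedge V'-Y\wedge u=(Y\wedge a-u)^++(Y\wedge V'-a)^+ .$$
Subtracting the last display from the previous one proves the lemma. $\square$

**Proof of (3).** By Lemma 2, $\psi_+\le1-p<1$.

Condition on the unordered values of $Z_1,\dots,Z_n$. On $\{T_n>0\}$, Lemma 1 shows that $D_n$ has conditional mean $S_n/n-T_n/n=b$. Hence
$$E[D_n-b;\,T_n>a]=0 .$$
On $\{\zeta=j\}$ with $j<n$, the event $\{T_n>a\}$ says that $T_n-T_j>a+H$, where $a+H\ge0$. The same argument applied to $Z_{j+1},\dots,Z_n$ gives
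$$E[D_n'-b;\,\zeta<n,\,T_n>a]=0 .$$
Since $\zeta\notin\mathcal N$, subtraction yields
$$E[D_n-b;\,n<\zeta,\,T_n>a]=E[D_n'-D_n;\,\zeta<n,\,T_n>a].$$
We sum this over $n$. Sums and expectations may be interchanged by Lemmas 2 and 4, because $\sum_{n<\zeta}D_n\le M$ and $G\le\zeta$. Lemmas 3 and 4 then give
$$E[\Lambda-bG]\le E\big[(Y-a)^+-(Y\wedge V'-a)^+\big]+E[R;\,V'>a],\tag{6}$$
and all terms are finite.

Let $\overline F(x)=P(V>x)$. Given the walk up to time $\zeta$, the variable $V'+H$ has the law of $V$. Also $V=\max\{Y,V'\}$. So the first term on the right of (6) equals
$$\int_a^\infty P(V'\le x<V)\,dx=E\int_a^\infty\big(\overline F(x)-\overline F(x+H)\big)\,dx=E\int_a^{a+H}\overline F(x)\,dx\le\psi_+EH .$$
By Lemma 3, the second term satisfies
$$E[R;\,V'>a]=E\big[R\,\overline F(a+H)\big]\le\psi_+E[\Lambda-bG].$$
Consequently $(1-\psi_+)E[\Lambda-bG]\le\psi_+EH$. Lemma 2 now gives
$$\Psi_+\le\psi_++\frac pb\,E[\Lambda-bG]\le\psi_++\frac rb\cdot\frac{\psi_+}{1-\psi_+},$$
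which is (3). $\square$

**Proof of optimality.** Fix an integer $\ell>r/b$ and $\epsilon>0$, and put $d=\ell b+\epsilon$. Let
$$Z_i-b=\begin{cases}a+d&\text{with probability }q\quad\text{(an up-step)},\\ -d&\text{with probability }w\quad\text{(a down-step)},\\ 0&\text{otherwise.}\end{cases}\tag{7}$$
The choice $w=(r+q(a+d))/d$ gives $EZ_1=\mu$, and $w\to r/d<1$ as $q\to0$.

The walk $T$ exceeds $a$ at its first up-step if and only if no down-step has occurred before. This has probability $q/(q+w)$. To exceed $a$ at its $j$-th up-step, the walk needs at least $j$ up-steps among its first $\lfloor Cj\rfloor$ nonzero steps, where $C=2+a/d$. This has probability at most $(2^Cq/w)^j$. Summing over $j\ge2$, we obtain
$$\psi_+=q/w+O(q^2).\tag{8}$$

Page's upper procedure stops if $T_k-T_i>a+bi$ for some $i<k$. This happens if there is an up-step at some time $k\le\ell$ (take $i=k-1$). It also happens if the first nonzero step after time $\ell$ is an up-step (take $i=\ell$). These two events are independent, so
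$$\Psi_+\ge\ell q+q/w-O(q^2).\tag{9}$$
Hence $\psi_+\to0$ and $\liminf_{q\to0}(\Psi_+-\psi_+)/\psi_+\ge\ell r/d$. The right-hand side tends to $r/b$ as $\epsilon\to0$. $\square$

### 5.2. Proof of Theorem 2

We first dispose of the cases in which $\Psi=\psi$.

- If $E|Z_1|=\infty$, then $|Z_k|>2h(k)$ infinitely often, so $\psi=1$.
- If the mean $\mu$ exists and $|\mu|>b$, then $\psi=1$ by the law of large numbers.
- If $|\mu|=b$, then either $Z_1$ is constant and $U_k=|S_k|$, or $S_k-k\mu$ oscillates and $\psi=1$.

Now let $|\mu|<b$ and $\psi<1$. Crossing the upper boundary is an increasing event in the scores, and crossing the lower boundary is a decreasing one. By the inequality of Harris (1960) for independent variables,
$$\psi_++\psi_-\le\psi+\psi_+\psi_- .\tag{10}$$
Write $o=\psi/(1-\psi)$ and $o_\pm=\psi_\pm/(1-\psi_\pm)$. Then (10) is equivalent to $o_++o_-+o_+o_-\le o$. Apply Theorem 1 to $Z_i$ and to $-Z_i$, and use $1\mp\mu/b\le2$. This gives
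$$\Psi\le\psi_++\psi_-+2(o_++o_-)\le\psi+o_+o_-+2(o_++o_-)\le\psi+2o .$$

If $\psi\le2-\sqrt3$, then $1+2/(1-\psi)\le2+\sqrt3$. Otherwise $(2+\sqrt3)\psi>1$. In both cases $\Psi\le(2+\sqrt3)\psi$, which proves (4).

For the last assertion take $a$ and $b$ deterministic. Let the scores be independent of $\mathcal F_m$ with law (7), where now $\ell=2$ and $w=1-q$. The estimates (8) and (9) hold uniformly in $\epsilon$ and give
$$\psi_+=q+O(q^2),\qquad\Psi\ge3q-O(q^2).$$
If $N_k$ counts the up-steps until time $k$, then $-S_k-bk\le\epsilon k-2bN_k$. For fixed $q$, the supremum of the right-hand side over $k\ge0$ tends to zero almost surely as $\epsilon\to0$. Since $a>0$, it follows that $\psi_-\to0$. Letting first $\epsilon\to0$ and then $q\to0$ excludes every constant below 3. $\square$

### 5.3. Proofs of Theorem 3 and Corollary 1

Cutting off the boundary at a finite horizon $N$ does not increase $\psi$, and the resulting values of $\Psi$ increase to the original one as $N\to\infty$. We may therefore assume that $h(k)=\infty$ for $k>N$.

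Put $L=\lceil1/\gamma\rceil+1\ge2$. We may also assume $\psi\le1/(8L)$, as the claim is trivial otherwise. Bernoulli's inequality gives $(1-1/L)^{L-1}\ge1/L$, and hence
$$L^{-\gamma}\le1-1/L.\tag{11}$$

Alarms caused by short stretches of data are treated separately. Let $\mathcal S$ be the event that there are integers $0\le i<k\le K$ with
$$k-i<\frac K{8L}\qquad\text{and}\qquad|S_k-S_i|>h(K).$$

**Lemma 5.** $P(\mathcal S)\le8L^2\psi$.

**Proof:** For $\ell\in\{4,8,16,\dots\}$ put
$$q_\ell=P\Big(\max_{0\le i<k\le\ell}|S_k-S_i|>h(2L\ell)\Big).$$
On $\mathcal S$ we have $K>8L$, so one such $\ell$ satisfies $2L\ell\le K<4L\ell$. Then $k-i<\ell/2$, and $[i,k]$ lies in one of the $8L$ blocks $[s\ell/2,\,s\ell/2+\ell]$, $0\le s<8L$. Therefore
$$P(\mathcal S)\le8L\sum_\ell q_\ell .\tag{12}$$

Fix $\ell$ with $y=h(2L\ell)<\infty$, and fix a sign $e\in\{-1,1\}$. Let $\rho=P(\min_{j\le2\ell}eS_j<-y/L)$. By the strong Markov property, $eS$ falls below $-y$ by time $2L\ell$ with probability at least $\rho^L$. This would be an ordinary alarm, so $\rho\le\psi^{1/L}$.

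Since $\psi\le1/16\le(1-9/(8L))^L$ and $\psi\le1/(8L)$, we obtain for every $i\le2\ell$
$$P\big(eS_i\ge-y/L,\text{ no ordinary alarm up to time }i\big)\ge1-\psi^{1/L}-\psi\ge1/L .\tag{13}$$

Let $I$ be the largest $i\in[\ell,2\ell)$ such that $|S_k-S_i|>y$ for some $k\in(i,2\ell]$. It exists with probability $q_\ell$. Take the smallest such $k$. The event that $I=i$ and that $S_k-S_i$ has sign $e$ is independent of $Z_1,\dots,Z_i$. If it occurs together with the event in (13), then by (11)
$$eS_k>(1-1/L)y\ge h(2\ell)\ge h(k).$$
So the first ordinary alarm falls into $(\ell,2\ell]$ with probability at least $q_\ell/L$. These intervals are disjoint, whence $\sum_\ell q_\ell\le L\psi$. The lemma now follows from (12). $\square$

The next proof uses Theorem 1 of Johnson, Leader and Long (2020), which states that up-sets in the strong Bruhat order are positively correlated under the uniform distribution on permutations. Exchanging an entry with a later and larger one does not lower any partial sum. Their theorem therefore implies the following: *for $n$ numbers in uniformly random order, a nondecreasing and a nonincreasing function of the partial sums have nonpositive covariance.*

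**Lemma 6.** *The probability that $\mathcal S$ does not occur and $U_k^+>h(k)$ for some $k$ is at most $(1+8L/\gamma)\psi_+$.*

**Proof:** Let $\Gamma(x)=\#\{k\ge1:h(k)<x\}\le N$, so that $x>h(k)$ if and only if $\Gamma(x)\ge k$. For $j\ge0$ put
$$W_j=\max_{n\ge1}\big\{\Gamma(S_{j+n}-S_j)-n\big\}.$$
Let $\kappa_j$ be the smallest maximizer, and let $K_j=W_j+\kappa_j$. The sequence $(W_j,\kappa_j)$ is stationary, and $\psi_+=P(W_0\ge0)$.

Page's upper procedure stops if and only if $W_j\ge j$ for some $j\ge0$. Let $I$ be the largest such $j$. Then $K_I\ge I+\kappa_I$ and $S_{I+\kappa_I}-S_I>h(K_I)$. Outside $\mathcal S$ we thus have $K_I\le8L\kappa_I$. By stationarity,
$$P(I=i,\ K_i\le8L\kappa_i)=P\Big(\max_{j\ge1}(W_j-j)<i\le W_0,\ K_0\le8L\kappa_0\Big).$$
Let $\nu$ be the number of integers $i\ge0$ with $\max_{j\ge1}(W_j-j)<i\le W_0$. Summing over $i$, we see that the probability in the lemma is at most
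$$\sum_{n\ge1}E\big[\nu;\ \kappa_0=n,\ n\le\Gamma(S_n)\le8Ln\big].\tag{14}$$

Consider the $n$-th event in (14), and write $x=S_n>0$, $K=\Gamma(x)$ and $v=\min_{1\le j\le n}S_j$. We have $W_0=K-n$, and $W_j-j\ge\Gamma(x-S_j)-n$ for $1\le j<n$. Also $\nu\le K=K-\Gamma(0)$. Together these give $\nu\le(K-\Gamma(x-v))^+$. If $\nu\ge2$, it follows that
$$x-v\le h(K-\nu+1)\le h(K)\Big(1-\frac{\nu-1}K\Big)^\gamma\le x\Big(1-\gamma\,\frac{\nu-1}K\Big).$$
In all cases, therefore,
$$\nu\le1+\frac{K\,v^+}{\gamma x}.$$

Now condition on the unordered values of $Z_1,\dots,Z_n$ and on all later scores. This fixes $x$ and $K$. The variable $v^+$ is nondecreasing in $S_1,\dots,S_{n-1}$, and by Lemma 1 it has conditional mean $x/n$. The indicator of $\{\kappa_0=n\}$ is nonincreasing in these partial sums. By the correlation inequality and $K\le8Ln$, the $n$-th term of (14) is at most
$$(1+8L/\gamma)\,P(\kappa_0=n,\ W_0\ge0).$$
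Summation over $n$ completes the proof. $\square$

**Proof of Theorem 3.** Apply Lemma 6 to $Z_i$ and to $-Z_i$, and add the bound of Lemma 5. Inequality (10) holds for every boundary and gives $\psi_++\psi_-\le(1+1/(8L))\psi$. Since $1/\gamma\le L-1$,
$$\Psi\le8L^2\psi+\big(1+8L(L-1)\big)\Big(1+\frac1{8L}\Big)\psi\le16L^2\psi .\qquad\square$$

**Proof of Corollary 1.** One implication follows from $|S_k|\le U_k$. For the other we may assume $\gamma\le1$. Put $h_t(k)=\max\{h(k),\,tk^{\gamma/2}\}$ for $t>0$. This boundary satisfies the assumption of Theorem 3 with exponent $\gamma/2$, and it agrees with $h$ for large $k$. Hence
$$P\big(U_k>h(k)\text{ infinitely often}\big)\le C_{\gamma/2}\,P\big(|S_k|>h_t(k)\text{ for some }k\big).$$
If $|S_k|\le h(k)$ for all large $k$ almost surely, the right-hand side tends to zero as $t\to\infty$. $\square$

### 5.4. Proof of Theorem 4

As before, we may assume that the horizon is finite. Replacing $Z_i$ by $-Z_i$ if necessary, we may also assume $\mu\ge0$. By (A.2) the scores can be represented as $Z_i=\mu+s_i\xi_i$, where the $s_i$ are independent uniform signs that are independent of the nonnegative sequence $(\xi_i)$.

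Let $I$ be the largest $i$ such that $S_k-S_i>h(k)$ for some $k>i$. The event $\{I=i\}$ is not affected by reversing the signs $s_1,\dots,s_i$. Hence $P(I=i,\,S_i\ge0)\ge P(I=i)/2$. On the event on the left, $S_k>h(k)$ for some $k$. Summation over $i$ gives $\Psi_+\le2\psi_+$.

For the other direction define $\widetilde S_0=0$ and
$$\widetilde S_k=\widetilde S_{k-1}+\mu+e_k(Z_k-\mu),$$
where $e_k=-1$ if $\widetilde S_{k-1}\ge0$ and $e_k=1$ otherwise. Given $(\xi_i)$, the sign $e_k$ depends only on $s_1,\dots,s_{k-1}$. So the $e_ks_k$ are again independent uniform signs, and $\widetilde S$ has the same law as $S$. Moreover,
$$|\widetilde S_k|\ge-e_k\widetilde S_k=|\widetilde S_{k-1}|-Z_k+(1-e_k)\mu\ge|\widetilde S_{k-1}|-Z_k .$$
Since $U_k^-=(U_{k-1}^--Z_k)^+$, induction shows that $U_k^-\le|\widetilde S_k|$ for all $k$. Thus $\Psi_-\le\psi$, and $\Psi\le2\psi_++\psi\le3\psi$. $\square$

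## References

H. Albrecher, J. Hartinger and S. Thonhauser. On exact solutions for dividend strategies of threshold and linear barrier type in a Sparre Andersen model. *ASTIN Bulletin*, 37:203–233, 2007.

S. Asmussen. *Applied Probability and Queues*, 2nd edition. Springer, New York, 2003.

A. Aue, C. Dienes, S. Fremdt and J. Steinebach. Reaction times of monitoring schemes for ARMA time series. *Bernoulli*, 21:1238–1259, 2015.

A. Aue and C. Kirch. The state of cumulative sum sequential changepoint testing 70 years after Page. *Biometrika*, 111:367–391, 2024.

C.-S. J. Chu, M. Stinchcombe and H. White. Monitoring structural change. *Econometrica*, 64:1045–1065, 1996.

R. Doney and R. Maller. Curve crossing for random walks reflected at their maximum. *Annals of Probability*, 35:1351–1373, 2007.

S. Fremdt. Asymptotic distribution of the delay time in Page's sequential procedure. *Journal of Statistical Planning and Inference*, 145:74–91, 2014.

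S. Fremdt. Page's sequential procedure for change-point detection in time series regression. *Statistics*, 49:128–155, 2015. arXiv:1308.1237.

H. U. Gerber. On the probability of ruin in the presence of a linear dividend barrier. *Scandinavian Actuarial Journal*, 1981:105–115, 1981.

J. Gösmann, T. Kley and H. Dette. A new approach for open-end sequential change point monitoring. *Journal of Time Series Analysis*, 42:63–84, 2021.

N. R. Hansen. The maximum of a random walk reflected at a general barrier. *Annals of Applied Probability*, 16:15–29, 2006.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

L. Horváth, M. Hušková, P. Kokoszka and J. Steinebach. Monitoring changes in linear models. *Journal of Statistical Planning and Inference*, 126:225–251, 2004.

L. Horváth and L. Trapani. Real-time monitoring with RCA models. arXiv:2312.11710, 2023.

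J. R. Johnson, I. Leader and E. Long. Correlation for permutations. *Journal of Combinatorial Theory, Series A*, 175:105260, 2020.

M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Mathematical Journal*, 21:501–509, 1954.

C. Kirch and S. Weber. Modified sequential change point procedures based on estimating functions. *Electronic Journal of Statistics*, 12:1579–1613, 2018.

S. J. Montgomery-Smith. Comparison of sums of independent identically distributed random vectors. *Probability and Mathematical Statistics*, 14:281–285, 1993.

E. S. Page. Continuous inspection schemes. *Biometrika*, 41:100–115, 1954.
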